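# Nearly sharp bounds for the number of connected components of the solution sets of polynomial vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huong, Yao and Yen proved that the Pareto and weak Pareto solution sets of a vector variational inequality with polynomial operators and a polyhedral convex constraint set have finitely many connected components. We estimate the maximal number of components from both sides. For $n$ variables, $m$ criteria, $p$ linear constraints and degree at most $d$, put
$$U=\Big(1+\frac mn\Big)^n d^{\,n}\Big(1+\frac p{nd}\Big)^{\lfloor n/2\rfloor}.$$
Without any monotonicity or regularity assumption, each solution set has at most $3\cdot473^nU$ components. For $d\ge2$, there are problems in which both sets have at least $26^{-n}U/(1+m/n)$ components. Thus, if $d\ge2$ and $m\le2^n$, the maximal number is $U$ up to a factor $C^n$, where $C$ is an absolute constant. The same holds for $d=1$ and $m\le n$. Bounds for vector optimization problems are deduced.

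**Keywords:** vector variational inequality; solution set; number of connected components; semi-algebraic set; upper bound theorem

## 1. Introduction

Vector variational inequalities (VVIs) go back to Giannessi [1]. They express first-order optimality conditions in vector optimization [2], which is one reason for studying the topology of their solution sets.

Yen and Yao [3] asked whether the solution sets of a monotone affine VVI have finitely many connected components, and how many there can be. Bicriteria affine problems satisfying a regularity condition were treated in [4]. Huong, Yao and Yen [5, Theorem 3.1] then showed that, for polynomial operators on a polyhedral convex set, the Pareto and weak Pareto solution sets are semi-algebraic and hence have finitely many components. They left open the problem of bounding this number. Their theorem was extended to polynomial constraints in [6], under a constraint qualification which Hieu [7] later removed.

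The closest quantitative work known to us is Hieu's paper [8]. For affine problems with $n$ variables, $m$ criteria and $p$ constraints, it records the upper bound
$$2\cdot3^{2m+2n+3p+1}\tag{1.1}$$
(see [8, Remark 2.2]) and improves it for certain bicriteria skew-symmetric problems. It also gives monotone examples with $\lfloor n/2\rfloor+p+1$ components when $m,n\ge2$ and $p\le\lfloor n/2\rfloor$.

Our purpose is to find the order of magnitude of the maximal number of components in the whole class considered in [5]. We prove an upper bound which, for fixed $n$, is polynomial in $m$, $p$ and the degree $d$, and we construct problems that nearly attain it. The following statements result for both solution sets.

(a) The maximal number is the quantity $U$ of the abstract, up to a factor $C^n$, provided that $m\le n$, or $d\ge2$ and $m\le2^n$, or $d\ge2$ and $p\le nd$.

(b) For fixed $n$ and $m$, it has exact order $d^{\lceil n/2\rceil}(d+p)^{\lfloor n/2\rfloor}$. For fixed $n$ and $p$, and $d\ge2$, it has exact order $(md)^n$.

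(c) For $d\ge2$ and arbitrary $n,m,p$, our bounds differ by a factor of at most $C^n(1+m/n)$. No smaller power of $1+m/n$ would do for all $n$, as the case $n=2$ shows.

The lower bounds concern general polynomial operators and are not claimed for monotone ones.

The upper bound starts, as in [5], from scalarization and the description of normal cones. It also uses McMullen's upper bound theorem [9] and a multi-degree estimate of the kind proved by Basu and Rizzie [10]. The main lower bound comes from a parametric system of linear inequalities which is inconsistent at many isolated parameter values, although it has only about half as many parameters as unknowns. The remaining coordinates are then free to exploit the constraints.

Section 2 collects the tools. Section 3 contains the main results, and Section 4 applies them to vector optimization.

## 2. Preliminaries

We write $\chi(S)$ for the number of connected components of a set $S$, and $\operatorname{pos}$ for the convex cone generated by a set of vectors, with $\operatorname{pos}\emptyset=\{0\}$. Throughout, $n,m,d\ge1$ and $p\ge0$ are integers, and $h=\lfloor n/2\rfloor$.

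### 2.1. Vector variational inequalities

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F_1,\dots,F_m:K\to\mathbb R^n$ be continuous. These data define a problem (VVI). A point $x\in K$ is a *weak Pareto solution* if no $y\in K$ satisfies $\langle F_i(x),y-x\rangle<0$ for all $i$. It is a *Pareto solution* if no $y\in K$ satisfies $\langle F_i(x),y-x\rangle\le0$ for all $i$ with at least one strict inequality.

The corresponding sets are denoted by $\mathrm{Sol}^w(\mathrm{VVI})$ and $\mathrm{Sol}(\mathrm{VVI})$. The first is closed and contains the second.

Let $\Sigma=\{\xi\in\mathbb R^m_+:\sum_i\xi_i=1\}$ and $F(x,\xi)=\sum_i\xi_iF_i(x)$. With $N_K(x)$ the normal cone to $K$ at $x$, put
$$\mathrm{Sol(VI)}_\xi=\{x\in K:\ -F(x,\xi)\in N_K(x)\}.$$

**Theorem 2.1** (see [2,11]). *If $K$ is polyhedral, then*
$$\mathrm{Sol}^w(\mathrm{VVI})=\bigcup_{\xi\in\Sigma}\mathrm{Sol(VI)}_\xi,\qquad \mathrm{Sol}(\mathrm{VVI})=\bigcup_{\xi\in\operatorname{ri}\Sigma}\mathrm{Sol(VI)}_\xi .$$

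### 2.2. Components of semi-algebraic sets

Projections of semi-algebraic sets are semi-algebraic. A semi-algebraic set has finitely many components, and they are path connected [12, Chapter 2]. We also need the Oleinik–Petrovskii–Thom–Milnor bound.

**Theorem 2.2** (see [12, Theorem 11.5.3]). *The common zero set in $\mathbb R^k$ of polynomials of degree at most $D$, where $k,D\ge1$, has at most $D(2D-1)^{k-1}$ components.*

The following observation will be used twice.

(T) For every nondegenerate compact interval $\Lambda$ and integer $\kappa\ge1$, there is a polynomial $T$ of degree $\kappa$ such that $T^{-1}(\Lambda)$ consists of $\kappa$ disjoint compact subintervals of $(0,1/4)$, each mapped homeomorphically onto $\Lambda$.

Indeed, one can take a large multiple of a polynomial of degree $\kappa$ with $\kappa$ simple roots in $(0,1/4)$.

Apart from its explicit constant, the next lemma follows from the multi-degree bounds in [10, Section 2.2]. We give a short direct proof.

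**Lemma 2.3.** *Let $k\ge0$ and $s\ge1$. Let $Y$ be the set of all $(x,\xi)\in\mathbb R^k\times\mathbb R^s$ satisfying finitely many polynomial equations and $\ell$ non-strict polynomial inequalities, each of degree at most $d$ in $x$ and at most $1$ in $\xi$. If $Y\subset\mathbb R^k\times[0,1]^s$, then $\chi(Y)\le2^\ell4^{k+s}d^k$.*

*Proof.* Apply (T) with $\Lambda=[0,1]$ and $\kappa=d$, and substitute $\xi_i=T(\eta_i)$. The resulting set $Y'$ is a union of $d^s$ disjoint closed copies of $Y$, and it is described by polynomials of degree at most $2d$.

We use a standard reduction to algebraic sets (cf. [13, Chapter 13]). In a component $D$ of $Y'$, choose a point at which the set $J$ of tight inequalities is maximal. Consider the algebraic set given by the equations of $Y'$ and by equality in the inequalities from $J$, and let $Z$ be its component through the chosen point. A path in $Z$ starting at that point and leaving $D$ would pass through a point of $D$ with an additional tight inequality. Hence $Z\subset D$.

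There are at most $2^\ell$ choices of $J$, so Theorem 2.2 gives $d^s\chi(Y)=\chi(Y')\le2^\ell(4d)^{k+s}$. □

### 2.3. Polyhedral convex sets

Let
$$K=\{x\in\mathbb R^n:\langle a_j,x\rangle\le b_j,\ j=1,\dots,p\}\ne\emptyset.\tag{2.1}$$
If $J(x)$ is the set of constraints active at $x\in K$, then $N_K(x)=\operatorname{pos}\{a_j:j\in J(x)\}$ by the Farkas lemma. We handle degeneracy by perturbing the right-hand side, as is usual in linear programming.

**Lemma 2.4.** *There is a family $\mathcal A$ of subsets of $\{1,\dots,p\}$ with the following properties.*

(i) *For $\beta\in\mathcal A$, the vectors $a_j$, $j\in\beta$, are linearly independent.*

(ii) *If $x\in K$ and $v\in N_K(x)$, then $v\in\operatorname{pos}\{a_j:j\in\beta\}$ for some $\beta\in\mathcal A$ with $\beta\subset J(x)$.*

(iii) *Let $x\in K$, $\beta\in\mathcal A$ and $\beta\subset J(x)$. If some $a_l$ with $l\in J(x)$ lies outside $\operatorname{span}\{a_j:j\in\beta\}$, then $\beta\subsetneq\beta'\subset J(x)$ for some $\beta'\in\mathcal A$.*

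(iv) $\displaystyle\sum_{\beta\in\mathcal A}d^{\,n-|\beta|}\le3\cdot2^n\sum_{j=0}^h\binom pjd^{\,n-j}.$

*Proof.* If $p=0$ or all $a_j$ vanish, take $\mathcal A=\{\emptyset\}$. Otherwise let $r\ge1$ be the rank of the vectors $a_j$.

Call $c\in\mathbb R^p$ *generic* if the system $\langle a_j,w\rangle=c_j$, $j\in\beta$, is inconsistent whenever the $a_j$, $j\in\beta$, are dependent. The non-generic vectors form a finite union of proper subspaces. Fix a generic $c$ with positive entries, and for $x\in K$ put
$$Q_x=\{w:\langle a_j,w\rangle\le c_j,\ j\in J(x)\}.$$
This set contains $0$. Let $\mathcal A$ consist of all active sets $\{j\in J(x):\langle a_j,w\rangle=c_j\}$ with $x\in K$ and $w\in Q_x$. Then (i) holds.

(ii) The function $\langle v,\cdot\rangle$ is bounded above on $Q_x$, so it attains its maximum there. The active set of a maximizer has the required property.

(iii) Let $\beta$ be the active set of $w'\in Q_{x'}$. The number $\langle a_j,x'-x\rangle$ is zero for $j\in J(x)\cap J(x')$ and negative for $j\in J(x)\setminus J(x')$. Hence, for large $M$, the point $w=w'+M(x'-x)$ lies in $Q_x$ and has active set $\beta$ there.

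Move $w$ in a direction which is orthogonal to all $a_j$, $j\in\beta$, and has positive scalar product with $a_l$. At the first moment when a new constraint of $Q_x$ becomes active, we obtain $\beta'$.

(iv) Let $K_\varepsilon$ be given by (2.1) with $b+\varepsilon c$ in place of $b$. If $\beta$ is the active set of $w\in Q_x$, then it is the active set of $x+\varepsilon w\in K_\varepsilon$ for small $\varepsilon>0$. Fix $\varepsilon$ so small that this applies to all $\beta\in\mathcal A$, and such that $b+\varepsilon c$ is generic. The last condition excludes only finitely many values.

Each $\beta\in\mathcal A$ is then contained in the active set of a minimal face of $K_\varepsilon$, and such an active set has exactly $r$ elements. Thus $|\mathcal A|\le2^nV$, where $V$ is the number of minimal faces.

The minimal faces correspond to the vertices of the $r$-dimensional pointed polyhedron $K_\varepsilon\cap\operatorname{span}\{a_1,\dots,a_p\}$. One more inequality cuts it down to an $r$-polytope which retains these vertices and has at most $p+1$ facets. The upper bound theorem [9], in its dual form, gives
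$$V\le\binom{p+1-\lceil r/2\rceil}{\lfloor r/2\rfloor}+\binom{p-\lfloor r/2\rfloor}{\lceil r/2\rceil-1}\le2\sum_{j=0}^h\binom pj.$$

The sets with $|\beta|\le h$ contribute at most $S:=\sum_{j\le h}\binom pjd^{n-j}$ to the sum in (iv). The others contribute at most $2^nVd^{n-h}\le2^{n+1}S$. □

## 3. Numbers of connected components of the solution sets

We work under two assumptions:

(a1) all components of $F_1,\dots,F_m$ are polynomials of degree at most $d$;

(a2) $K$ is of the form (2.1).

Let $N=N(n,m,p,d)$ and $N^w=N^w(n,m,p,d)$ be the suprema of $\chi(\mathrm{Sol}(\mathrm{VVI}))$ and $\chi(\mathrm{Sol}^w(\mathrm{VVI}))$ over all such problems. Both are nondecreasing in $m$ and $p$, since one may repeat a criterion or add a trivial constraint. Put
$$\mu=1+\frac mn,\qquad\rho=1+\frac p{nd},\qquad U=(\mu d)^n\rho^h.$$

Our main results are the following two theorems.

**Theorem 3.1.** *With $s=\min\{m,n\}$, one has*
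$$N\le N^w\le B(n,m,p,d):=3\cdot8^{n+s}\binom ms\sum_{j=0}^h\binom pjd^{\,n-j}\le3\cdot473^n\,U.$$

**Theorem 3.2.**

(i) *One always has $N\ge3^{-n}d^n\rho^h$. This is achieved with $F_1=\dots=F_m$ equal to the gradient of a polynomial.*

(ii) *If $d\ge2$, then $N\ge\max\{9^{-n}(\mu d)^n,\ 26^{-n}U/\mu\}$.*

*In each case there is a single problem in which both solution sets have at least the stated number of components.*

**Corollary 3.3.** *Suppose that $m\le n$, or that $d\ge2$ and $m\le2^n$, or that $d\ge2$ and $p\le nd$. Then*
$$78^{-n}\,U\le N\le N^w\le3\cdot473^n\,U.$$

The corollary follows because $\mu\le2$, $\mu\le3^n$ and $\rho\le2$ in the three respective cases. Statement (b) of the Introduction is also immediate from the two theorems.

### 3.1. The upper bound

*Proof of Theorem 3.1.* We first bound $\chi(\mathrm{Sol}^w(\mathrm{VVI}))$. We may assume that $\mathrm{Sol}^w(\mathrm{VVI})\ne K$.

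**Claim 1.** *Every component $D$ of $\mathrm{Sol}^w(\mathrm{VVI})$ meets $\mathrm{Sol(VI)}_\xi$ for some $\xi\in\Sigma$ with at most $s$ nonzero entries.*

The set $D$ is a nonempty proper closed subset of the connected set $K$. So there is $x\in D$ which is not interior to $D$ relative to $K$. No convex neighbourhood of $x$ in $K$ is contained in $\mathrm{Sol}^w(\mathrm{VVI})$.

Choose $\xi\in\Sigma$ with $x\in\mathrm{Sol(VI)}_\xi$ and with support $I$ of least cardinality. By Carathéodory's theorem, the points $F_i(x)$, $i\in I$, are affinely independent.

Suppose that $|I|=n+1$. These points are then the vertices of an $n$-simplex, whose boundary misses $-N_K(x)$ by minimality. The segment from $F(x,\xi)$ to $0$ lies in $-N_K(x)$ and starts in the simplex. Hence $0$ is interior to the simplex. It follows that $0\in\operatorname{conv}\{F_i(x'):i\in I\}$ for all $x'$ near $x$, so all nearby points of $K$ are weak Pareto solutions. This contradiction proves Claim 1.

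For $I\subset\{1,\dots,m\}$ with $|I|=s$, let $\Sigma_I$ be the set of $\xi\in\Sigma$ supported in $I$. For $\beta\in\mathcal A$, put $L_\beta=\{x:\langle a_j,x\rangle=b_j,\ j\in\beta\}$ and
$$W(I,\beta)=\big\{x\in L_\beta:\ -F(x,\xi)\in\operatorname{pos}\{a_j:j\in\beta\}\ \text{for some }\xi\in\Sigma_I\big\}.$$
This set is semi-algebraic, and $W(I,\beta)\cap K\subset\mathrm{Sol}^w(\mathrm{VVI})$. Its definition does not involve the constraints outside $\beta$.

**Claim 2.** *Every component $D$ of $\mathrm{Sol}^w(\mathrm{VVI})$ contains a whole component of some $W(I,\beta)$.*

By Claim 1 and Lemma 2.4(ii), $D$ meets some $W(I,\beta)$. Choose such a pair with $|\beta|$ maximal, and let $E$ be a component of $W(I,\beta)$ meeting $D$. If $E\subset K$, then $E\subset D$, as required.

Otherwise there is a path $\gamma:[0,1]\to E$ with $\gamma(0)\in D$ and $\gamma(1)\notin K$. Put $t_0=\sup\{t:\gamma([0,t])\subset K\}$ and $x=\gamma(t_0)$. Then $x\in D$, and $x$ is a limit of points of $L_\beta\setminus K$. So some constraint $l\in J(x)$ is violated at a point of $L_\beta$, which forces $a_l\notin\operatorname{span}\{a_j:j\in\beta\}$.

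Lemma 2.4(iii) gives $\beta'\in\mathcal A$ with $\beta\subsetneq\beta'\subset J(x)$. Then $x\in D\cap W(I,\beta')$, contrary to maximality.

**Claim 3.** $\chi(W(I,\beta))\le4^n8^sd^{\,n-|\beta|}$.

Let $k=n-|\beta|=\dim L_\beta$. By Lemma 2.4(i), the cone $\operatorname{pos}\{a_j:j\in\beta\}$ is described by $k$ linear equations and $n-k$ linear inequalities. In affine coordinates on $L_\beta$, the set $W(I,\beta)$ is therefore the projection of a set of pairs $(x,\xi)$ to which Lemma 2.3 applies with $\ell=s+n-k$. Projection does not increase $\chi$, and $2^{s+n-k}4^{k+s}\le4^n8^s$. This proves Claim 3.

Summing over $I$ and $\beta$, and using Claim 2 and Lemma 2.4(iv), we obtain $N^w\le B(n,m,p,d)$. The last inequality of the theorem follows from $64e^2<473$ and
$$\binom ms\le(e\mu)^n,\qquad\sum_{j=0}^h\binom pjd^{-j}\le\sum_{j=0}^h\frac{(n\rho)^j}{j!}\le e^n\rho^h.$$

**Claim 4.** $N\le N^w$.

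For $0<\varepsilon<1/m$, the operators $F_i^\varepsilon=(1-m\varepsilon)F_i+\varepsilon\sum_lF_l$ satisfy (a1). By Theorem 2.1, their weak Pareto solution set on $K$ is
$$S_\varepsilon=\bigcup\{\mathrm{Sol(VI)}_\xi:\ \xi\in\Sigma,\ \min_i\xi_i\ge\varepsilon\}.$$
As $\varepsilon\downarrow0$, these sets increase, and their union is $\mathrm{Sol}(\mathrm{VVI})$. Finitely many points taken from distinct components of $\mathrm{Sol}(\mathrm{VVI})$ therefore lie in one $S_\varepsilon$, and in distinct components of it. This proves Claim 4 and the theorem. □

### 3.2. The lower bounds

Our constraint sets are products of polygons, a classical source of polyhedra with many faces. For $w\in\mathbb R^2$ and an integer $q\ge0$, put $\tau(w)=w_1^2-w_2$ and
$$P_q=\{w:2lw_1-w_2\le l^2,\ l=1,\dots,q\}=\{w:\tau(w)\le(w_1-l)^2,\ l=1,\dots,q\}.$$
The second description gives the following property.

(P) For $0<c<1/4$, the $q+1$ points with $\tau(w)=c$ and $w_1\in\{\frac12,\frac32,\dots,q+\frac12\}$ belong to $P_q$. They lie in distinct components of $P_q\cap\{\tau>0\}$, because this set misses the lines $w_1=1,\dots,w_1=q$.

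*Proof of Theorem 3.2(i).* It suffices to treat $m=1$, where the two solution sets coincide. Let $g$ be a univariate polynomial of degree $d$ with $d$ distinct real roots.

If $p<nd$, take $K=\mathbb R^n$ and $F_1(x)=(g(x_1),\dots,g(x_n))$. There are exactly $d^n\ge d^n(\rho/2)^h$ solutions.

Now let $p\ge nd$ and $q=\lfloor p/n\rfloor\ge p/(2n)$. Choose a polynomial $T$ of degree $\kappa=\lceil d/2\rceil-1$ with $\kappa$ distinct roots in $(0,1/4)$ and $T(0)>0$. On $P_q$ consider the operator
$$w\mapsto T(\tau(w))\,(-2w_1,1).$$
It is a gradient and has degree at most $d$.

Every point of $P_q$ with $T(\tau(w))=0$ is a solution. Any other solution is a vertex of $P_q$ or one of the points $(l,l^2)$, $l=1,\dots,q$, and the latter points are all solutions. So $\tau$ takes finitely many values on the solution set and is constant on each component. The level $\tau=0$ supplies $q$ components, and by (P) each root of $T$ supplies at least $q+1$. In total there are at least $qd/2$ components.

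Take the product of $h$ copies of this problem and, if $n$ is odd, of the problem given by $g$ on $\mathbb R$. It has $hq\le p$ constraints, its operator is a gradient, and its solution set is the product of the solution sets. The number of components is at least
$$(qd/2)^hd^{\,n-2h}\ge d^n\Big(\frac p{4nd}\Big)^h\ge d^n(\rho/8)^h\ge3^{-n}d^n\rho^h.\qquad\square$$

For part (ii), each polygon will use two coordinates but supply only one parameter, namely $\tau$. The next lemma shows that $n-k$ parameters still allow almost the full power $r^n$ with $nr+1$ criteria.

**Lemma 3.4.** *Let $0\le k\le h$ and $r\ge1$ be integers, let $\nu=n-k$, and let $R\subset\mathbb R^n$ be nonempty and open. There exist maps $\Phi_0,\dots,\Phi_{nr}:\mathbb R^\nu\to\mathbb R^n$ and at least $r^n/(k(r-1)+1)$ pairwise disjoint closed balls in $\mathbb R^\nu$ such that:*

(i) *each $\Phi_i$ is an affine function of one of $t_1,\dots,t_k$, or a polynomial of degree at most two in one of $t_{k+1},\dots,t_\nu$;*

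(ii) *at the centre $t$ of each ball, $\sum_i\xi_i\Phi_i(t)=0$ for some strictly positive $\xi_0,\dots,\xi_{nr}$;*

(iii) *for each $t$ on the boundary of a ball, there is $v\in R$ with $\langle\Phi_i(t),v\rangle<0$ for all $i$.*

*Proof.* **Step 1: two kinds of blocks.** Fix distinct $\sigma_1,\dots,\sigma_r\in(5/3,2)$. A *double block* consists of the following $2r$ affine functions of two unknowns $(u,z)$, depending on a real parameter $t$:
$$A_i=1-(t+i)u+(t+i-2)(i-z),\qquad B_i=\sigma_i^2u-2\sigma_i+t+z\qquad(i=1,\dots,r).$$

Suppose that $t=\sigma-i$, with $\sigma\in(5/3,2)$ and $i\in\{1,\dots,r\}$. Then
$$A_i=1-\sigma u+(2-\sigma)(z-i),\qquad B_l=\sigma_l^2u-2\sigma_l+\sigma+(z-i).\tag{3.1}$$
Call $(u,z)=(1/\sigma,i)$ the *base point*. At this point,
$$A_{i'}=(i'-i)\Big(i'-i+\sigma-2-\frac1\sigma\Big),\qquad B_l=\frac{(\sigma-\sigma_l)^2}\sigma.$$
Since $-1<\sigma-2-1/\sigma<0$, we have $A_{i'}>0$ for $i'\ne i$. Together with (3.1), this yields two facts.

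- Every sufficiently small increase of $z$ from the base point makes all $2r$ functions positive.
- If $\sigma\notin\{\sigma_1,\dots,\sigma_r\}$, all of them can be made positive without changing $z$, by decreasing $u$ slightly.

If $\sigma=\sigma_l$, then (3.1) gives the identity
$$\sigma_lA_i+B_l=\big(1+\sigma_l(2-\sigma_l)\big)(z-i),\tag{3.2}$$
and the linear parts of $A_i$ and $B_l$ are independent.

A *single block* consists of the $r$ functions $D_i=z+(t-i)^2$ of one unknown $z$, with base point $z=0$. Here too, increasing $z$ makes all the functions positive. If $t$ is not an integer, they are already positive at $z=0$. If $t=i$, then $D_i=z$.

**Step 2: coupling the blocks.** Take $k$ double blocks, with parameters $t_j$ and unknowns $(u_j,z_j)$ for $j\le k$. Take also $n-2k$ single blocks, with parameters $t_j$ and unknowns $z_j$ for $k<j\le\nu$. The unknowns form a vector $y\in\mathbb R^n$. Denote the resulting $nr$ functions by $G_1(t,y),\dots,G_{nr}(t,y)$.

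Consider the $r^n$ distinct points $t\in\mathbb R^\nu$ given by
$$t_j=\sigma_{l_j}-i_j\quad(j\le k),\qquad t_j=i_j\quad(j>k),$$
with all $i_j,l_j\in\{1,\dots,r\}$. The sum $\sum_{j\le k}i_j$ takes $k(r-1)+1$ values. Fix a most frequent value $\theta$, and call the points with this sum *marked*. There are at least $r^n/(k(r-1)+1)$ of them. For $c\in\mathbb R$, put $H_c=\{y:\sum_{j=1}^\nu z_j=c\}$.

Let $t^*$ be marked. By (3.2) and its analogue for single blocks, there are a set $I$ of $n$ indices and numbers $\lambda_i>0$ such that
$$\sum_{i\in I}\lambda_iG_i(t^*,y)=\sum_{j=1}^\nu z_j-\theta\quad\text{for all }y.\tag{3.3}$$
Moreover, the functions $G_i(t^*,\cdot)$, $i\in I$, have independent linear parts.

On the other hand, for every $t\ne t^*$ sufficiently near $t^*$, some $y\in H_\theta$ makes all $G_i(t,y)$ positive. To see this, start from the base points, which together form a point of $H_\theta$. In one block with $t_j\ne t_j^*$, make all functions positive without changing $z_j$. If $\nu=1$, we are done. Otherwise decrease this $z_j$ by a small $\eta>0$ and increase each of the other $z$-coordinates by $\eta/(\nu-1)$.

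Choose small disjoint closed balls centred at the marked points, and let $S$ be the union of their boundaries. By compactness, there is a finite set $Y\subset H_\theta$ such that
$$\min_{t\in S}\ \max_{y\in Y}\ \min_iG_i(t,y)>0.\tag{3.4}$$
After a small translation of $Y$, (3.4) still holds and $Y\subset H_{\theta-\delta}$ for some $\delta>0$.

**Step 3: homogenization.** Choose $v_0\in R\setminus\{0\}$ and a constant vector $\Phi_0$ with $\langle\Phi_0,v_0\rangle=-1$. Put $H'=\{v:\langle\Phi_0,v\rangle=-1\}$. Since $R$ is open and $Y$ is finite, there is an affine bijection $\psi:H'\to H_{\theta-\delta}$ with $\psi^{-1}(Y)\subset R$.

Restriction to $H'$ is an isomorphism from the linear forms on $\mathbb R^n$ onto the affine functions on $H'$. So we can define $\Phi_i(t)$, $i\ge1$, by
$$\langle\Phi_i(t),v\rangle=-G_i(t,\psi(v))\qquad(v\in H').$$
Property (i) is inherited from the $G_i$, and (iii) follows from (3.4).

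At a marked point $t^*$, (3.3) gives
$$\delta\Phi_0+\sum_{i\in I}\lambda_i\Phi_i(t^*)=0.$$
These $n+1$ vectors span $\mathbb R^n$, because the constant $1$ and the functions $G_i(t^*,\cdot)$, $i\in I$, span all affine functions. As all coefficients in the relation are positive, the convex cone generated by these vectors is $\mathbb R^n$. In particular it contains $-\sum_{i=0}^{nr}\Phi_i(t^*)$, which gives (ii). □

*Proof of Theorem 3.2(ii).* If $m\le n$, part (i) gives at least $6^{-n}U$ components, which suffices. Let $m>n$, and put
$$r=\Big\lfloor\frac{m-1}n\Big\rfloor\ge\frac\mu3,\qquad\kappa=\Big\lfloor\frac d2\Big\rfloor\ge\frac d3,\qquad q=\Big\lfloor\frac pn\Big\rfloor.$$
For $0\le k\le h$, let $K=P_q^k\times\mathbb R^{n-2k}$, with points $x=(w^1,\dots,w^k,x_{2k+1},\dots,x_n)$. This set is given by $kq\le p$ inequalities. Its recession cone has nonempty interior $R$, since $(0,1)$ is interior to the recession cone of $P_q$.

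Apply Lemma 3.4. Choose a compact interval $\Lambda$ such that $\Lambda^\nu$ contains all the balls, and take $T$ of degree $\kappa$ as in (T). Define
$$t(x)=\big(T(\tau(w^1)),\dots,T(\tau(w^k)),T(x_{2k+1}),\dots,T(x_n)\big),$$
and use the $nr+1\le m$ operators $x\mapsto\Phi_i(t(x))$. By Lemma 3.4(i), their degrees are at most $2\kappa\le d$.

Let $x\in K$. If $t(x)$ is the centre of a ball, then $x$ is a Pareto solution, by Lemma 3.4(ii) and Theorem 2.1. If $t(x)$ lies on the boundary of a ball, then $x$ is not a weak Pareto solution, as the point $x+v\in K$ from Lemma 3.4(iii) shows.

By (T) and (P), each centre has $\kappa^\nu(q+1)^k$ preimages in $K$ with $w_1^j\in\{\frac12,\dots,q+\frac12\}$ for all $j$. We claim that all these points, over all centres, lie in distinct components of $\mathrm{Sol}^w(\mathrm{VVI})$.

Let $D$ be a component containing one of them. The connected set $t(D)$ avoids the boundary of the corresponding ball, so it stays inside that ball. Hence, on $D$, each of the quantities $\tau(w^j)$ and $x_{2k+1},\dots,x_n$ stays in a single interval of $T^{-1}(\Lambda)\subset(0,1/4)$. In particular, each $w^j$ stays in a single component of $P_q\cap\{\tau>0\}$. The ball, the intervals and these components determine the chosen point, which proves the claim.

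Both solution sets therefore have at least
$$\frac{r^n\kappa^{n-k}(q+1)^k}{k(r-1)+1}\tag{3.5}$$
components.

For $k=0$, this is at least $9^{-n}(\mu d)^n$, which is at least $13^{-n}U$ when $p\le nd$. For $p>nd$, take $k=h$. Using $h(r-1)+1\le2^nr$, $q+1\ge p/n$ and $p/(nd)\ge\rho/2$, we bound (3.5) from below by
$$18^{-n}\mu^{n-1}d^n\Big(\frac p{nd}\Big)^h\ge26^{-n}\,\frac U\mu.\qquad\square$$

### 3.3. The planar case and further remarks

In the plane, it is the lower bound that gives essentially the right order.

**Proposition 3.5.** *Fix $d\ge2$ and $\varepsilon>0$. There are $c,C>0$ such that, for all $m$ and $p$,*
$$c\,(m^2+pm)\le N(2,m,p,d)\le N^w(2,m,p,d)\le C\,(m^2+pm^{1+\varepsilon}).$$

*Proof.* Only the last inequality needs proof. If $\dim K\le1$, membership of a relative interior point of $K$ in $\mathrm{Sol}^w(\mathrm{VVI})$ is determined by the signs of $m$ univariate polynomials of degree at most $d$. This gives $O(m)$ components.

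Let $\dim K=2$. A component contained in $\operatorname{int}K$ is also a component of the weak Pareto solution set of the unconstrained problem. Indeed, a path of unconstrained solutions leaving it would first reach a point of $\partial K$ belonging to it. By Theorem 3.1, there are $O(m^2)$ such components. Since $K$ has at most $p$ vertices and $p$ edges, it remains to show that the solutions in the relative interior of one edge form $O(m^{1+\varepsilon})$ intervals.

Parametrize the edge affinely by $t$. The directions pointing into $\operatorname{int}K$ are the positive multiples of $v_0+uv_1$, $u\in\mathbb R$, for suitable fixed $v_0,v_1$. So the point with parameter $t$ fails to be a weak Pareto solution exactly when a system
$$f_i(t)+ug_i(t)<0,\qquad i=1,\dots,m,$$
has a solution $u$. Here $f_i$ and $g_i$ are polynomials of degree at most $d$.

Discard the $O(m)$ zeros of those $f_i,g_i$ that do not vanish identically. The system is then solvable exactly when $f_i(t)<0$ for all $i$ with $g_i\equiv0$, and
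$$\max_{g_i(t)<0}\frac{-f_i(t)}{g_i(t)}<\min_{g_i(t)>0}\frac{-f_i(t)}{g_i(t)},$$
with the usual conventions for empty index sets.

After overlapping arcs of the same rational function are merged, each side is an envelope of at most $m(d+1)$ continuous functions on intervals, any two of which agree at most $2d$ times. Such an envelope has at most $\lambda_{2d+2}(m(d+1))=O(m^{1+\varepsilon})$ pieces, where $\lambda$ denotes the maximal length of a Davenport–Schinzel sequence [14, Chapters 1 and 3]. On each interval of the common subdivision, solvability changes $O(d)$ times. □

**Remark 3.6.** Taking $p=m$ in Proposition 3.5 shows that $U/\mu$ in Theorem 3.2(ii) cannot be replaced by $U/\mu^{a}$ with a fixed $a<1$, whatever absolute constant replaces $26$. For fixed $n\ge3$, with $m$ and $p/d$ both large, we do not know the exact order between $U/\mu$ and $U$. For $d=1$ and $m$ much larger than $n$, we do not claim that Theorem 3.1 is nearly sharp.

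**Remark 3.7.** Since $8^s\binom ms\le9^m$, we have $B(n,m,p,1)\le3\cdot8^n9^m2^p$. So Theorem 3.1 improves (1.1) for all values of the parameters. For fixed $n$, it replaces exponential growth in $m$ and $p$ by $O(m^n(1+p)^{\lfloor n/2\rfloor})$.

## 4. Applications to vector optimization under linear constraints

Consider the problem
$$(\mathrm{VP})\qquad\text{Minimize }(f_1(x),\dots,f_m(x))\ \text{ subject to }x\in K,$$
where $K$ satisfies (a2). The results below are quantitative forms of [5, Theorems 4.5 and 4.6(i)].

### 4.1. Linear fractional vector optimization

Let each $f_i$ be a quotient of affine functions whose denominator is positive on $K$. The efficient and weakly efficient sets of (VP) are then the Pareto and weak Pareto solution sets of a VVI on $K$ with $m$ affine operators [15,16]; see also [5, Section 4.2]. Theorem 3.1 with $d=1$ gives the following.

**Theorem 4.1.** *The efficient set and the weakly efficient set of such a problem each have at most*
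$$B(n,m,p,1)\le3\cdot473^n(1+m/n)^n(1+p/n)^{\lfloor n/2\rfloor}$$
*connected components.*

### 4.2. Polynomial vector optimization

Let the $f_i$ be polynomials, and put $F_i=\nabla f_i$. Following [5], the stationary point set $\mathrm{Stat(VP)}$ and the proper stationary point set $\mathrm{Pr(VP)}$ are the unions of the sets $\mathrm{Sol(VI)}_\xi$ over $\Sigma$ and over $\operatorname{ri}\Sigma$, respectively.

**Theorem 4.2.** *For objectives of degree at most $d+1$, each of $\mathrm{Stat(VP)}$ and $\mathrm{Pr(VP)}$ has at most $B(n,m,p,d)$ connected components. For fixed $n$ and $m$, the maximal number of components of either set has exact order $d^{\lceil n/2\rceil}(d+p)^{\lfloor n/2\rfloor}$.*

*Proof.* By Theorem 2.1, the two sets are $\mathrm{Sol}^w(\mathrm{VVI})$ and $\mathrm{Sol}(\mathrm{VVI})$, so Theorem 3.1 gives the upper bound. The examples in Theorem 3.2(i) are gradients of polynomials of degree at most $d+1$, and they give the matching lower bound. □
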